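\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}

\title{Approximate Dictionary Learning without Extra Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dictionary learning asks us to approximate a $d\times n$ matrix $X$ by a product $AY$, where $A$ has $m$ columns (the atoms) and each column of $Y$ has at most $k$ non-zero entries. Bhaskara and Tai showed that, with no incoherence or randomness assumptions, the best error can be matched up to $\eps\norm{X}_F^2$ in polynomial time if both $m$ and $k$ are multiplied by $\poly(k\Lambda/\eps)$. Here $\Lambda$ bounds the squared norms of the normalized coefficient vectors.

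We show that the dictionary need not grow at all. Under the same hypotheses, a deterministic polynomial time algorithm reaches the same error with at most $m$ atoms and sparsity $2^{O(\sqrt{k\Lambda}/\eps)}$, which is independent of $m$, $n$ and $d$. If the coefficients have a correlation matrix of bounded norm, the sparsity is $(2k)^{O(\sqrt\Lambda/\eps)}$. The algorithm solves one semidefinite program and rounds it while preserving a resolvent. The same rounding also attains the sparsity bound of Bhaskara and Tai with $O(m\Lambda/\eps^{3/2})$ atoms, in place of their $O(mk^2\Lambda^3/\eps^5)$.
\end{abstract}

\section{Introduction}

Sparse coding, proposed by Olshausen and Field \cite{OF} as a model of early vision, describes each of the signals $x_1,\dots,x_n\in\R^d$ as a combination of a few vectors from a shared dictionary. In matrix form, we are given $X\in\R^{d\times n}$, and we look for $A\in\R^{d\times m}$ and a matrix $Y$ with $k$-sparse columns such that $X\approx AY$.

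Most provable algorithms aim to recover a hidden dictionary, and so they assume that $A$ is well behaved and that $Y$ is at least partly random \cite{SWW,AGM,BKS,AV}. Bhaskara and Tai \cite{BT} asked only for a small value of $\norm{X-AY}_F$, on an arbitrary input. Exact optimization is NP-hard \cite{Til}. They obtained a nearly optimal error by relaxing two constraints at once: their dictionary is larger than the promised one, and their coefficient vectors are denser.

We ask whether the first relaxation is needed. The question matters because the number of atoms controls the rank of the approximation. A dictionary that is larger by a factor $\poly(k\Lambda/\eps)$ may span all of $\R^d$ even when the promised one has only $d/2$ atoms. With exactly $m$ atoms, the singular value decomposition (SVD) achieves the desired error, but its sparsity is $\min(m,d)$. Our main result is that $m$ atoms are compatible with a sparsity that depends on neither $m$ nor the size of the input.

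\subsection{Problem formulations and motivation}

\paragraph{Approximate dictionary learning.}
We use the promise of \cite{BT} unchanged. We take $\Lambda\ge1$, since increasing $\Lambda$ only weakens it, and $\eps\in(0,1)$.

\begin{definition}\label{def:promise}
A matrix $X\neq0$ is an \emph{$(m,k,\Lambda,\gamma^*)$-instance} if there are $A^*\in\R^{d\times m}$ and $Y^*\in\R^{m\times n}$ such that
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $A^*$ has unit columns,
\item[(b)] each column $Y_i^*$ is $k$-sparse and $\norm{Y_i^*}^2\le\Lambda\norm{x_i}^2$, and
\item[(c)] $\norm{X-A^*Y^*}_F^2\le\gamma^*\norm{X}_F^2$.
\end{enumerate}
\end{definition}

A \emph{solution} is a pair $(A',Y')$ in which $A'$ has unit columns. Its \emph{atoms} are these columns, its \emph{sparsity} is the largest number of non-zero entries in a column of $Y'$, and its \emph{error} is $\norm{X-A'Y'}_F^2/\norm{X}_F^2$. We want error at most $\gamma^*+\eps$.

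\paragraph{Correlations among the coefficients.}
Our bound improves when different atoms are used in weakly correlated ways. Let $y_a\in\R^n$ denote the non-zero rows of $Y^*$, and let
\[
\Gamma_{ab}=\frac{\langle y_a,y_b\rangle}{\norm{y_a}\,\norm{y_b}}
\]
be their correlation matrix. For every vector $z$, Cauchy--Schwarz and the sparsity of the columns give
\begin{equation}\label{eq:gamma}
z^\top\Gamma z=\sum_i\Big(\sum_a \frac{z_aY^*_{ai}}{\norm{y_a}}\Big)^2
\le k\sum_i\sum_a\frac{z_a^2\,(Y^*_{ai})^2}{\norm{y_a}^2}=k\norm{z}^2 .
\end{equation}
Thus no eigenvalue of $\Gamma$ exceeds $k$, on any instance.

\paragraph{Fractional solutions.}
The algorithm passes through an intermediate object, which may have many more than $m$ rows and need not be sparse. Put $w_i=\norm{x_i}/\norm{X}_F$ and $G=X^\top X/\norm{X}_F^2$, so that $\sum_iw_i^2=\tr G=1$.

\begin{definition}\label{def:frac}
A \emph{fractional solution} is any real matrix $F$ with $n$ columns. We measure it by
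\begin{gather*}
\err(F)=\tr\big(G(I+F^\top F)^{-1}\big),\qquad
\size(F)=\tr\big(F^\top F(I+F^\top F)^{-1}\big),\\
\cost(F)=\sum_a\Big(\sum_i|F_{ai}|\,w_i\Big)^2 .
\end{gather*}
\end{definition}

These three quantities will become, respectively, the error, the number of atoms and the sparsity of a true solution.

\subsection{Our results}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial time algorithm which, given an $(m,k,\Lambda,\gamma^*)$-instance and $\eps$, returns a solution with at most $m$ atoms, error at most $\gamma^*+\eps$, and sparsity at most
\[
s=2^{O(\sqrt{k\Lambda}/\eps)} .
\]
More generally, suppose it is also given $\nu\in[1,k]$ and an integer $r\ge0$ such that at most $r$ eigenvalues of $\Gamma$, counted with multiplicity, exceed $\nu$. Then we may take
\[
s=(2k/\nu)^{O(\sqrt{\nu\Lambda}/\eps\;+\;r/\sqrt\eps)} .
\]
In both cases the output satisfies $\norm{Y'_i}_1\le\sqrt s\,\norm{x_i}$ for all $i$.
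\end{theorem}

By \eqref{eq:gamma}, the first statement is the case $\nu=k$, $r=0$ of the second. The parameter $r$ absorbs a few dominant directions, such as the mean of non-negative coefficients. The running time is bounded by one fixed polynomial in the size of the input, whatever $k$, $\Lambda$ and $\eps$ are.

The number of atoms is essentially optimal: for $X=I_m$, error $\eps$ requires $(1-\eps)m$ atoms at any sparsity. It is also beyond the reach of the reduction in \cite{BT}, whose bound is $O(m\Lambda/\eps)$ even if its threshold correlation subproblem is solved exactly.

Random signs suffice to make the sparsity polynomial in $k$, for fixed $\Lambda$ and $\eps$.

\begin{corollary}\label{cor:signs}
Let $m\ge2$. Fix the supports and magnitudes in $Y^*$ arbitrarily, subject to $k$-sparsity and $(Y^*_{ai})^2\le\norm{y_a}^2/(k\ln m)$, and choose the signs independently and uniformly. With probability at least $1-1/m$, the following holds for all $X$ and $A^*$ that satisfy Definition~\ref{def:promise} with this $Y^*$. The algorithm returns at most $m$ atoms, with error at most $\gamma^*+\eps$ and sparsity $(2k)^{O(\sqrt\Lambda/\eps)}$.
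\end{corollary}

Theorem~\ref{thm:main} rests on the following rounding theorem. It loses almost nothing in the number of atoms.

\begin{theorem}\label{thm:round}
Let $F$ be a fractional solution with $N$ rows, let $\delta\in(0,1)$ and $\Delta>0$, and let $s\ge1$ be an integer. In deterministic time $\poly(N,n,d,s)$ we can find a solution with at most $(\size(F)+\Delta)/(1-\delta)$ atoms, sparsity at most $s$, and error at most
\[
\err(F)+\frac{\cost(F)}{4\delta s}+\frac{\size(F)}{\Delta^2}.
\]
It satisfies $\norm{Y'_i}_1\le\sqrt s\,\norm{x_i}$ for all $i$.
\end{theorem}

The sparsity in Theorem~\ref{thm:main} is larger than that of \cite{BT}. If one wants to keep their sparsity, the same rounding still gives a much smaller dictionary than theirs.

\begin{theorem}\label{thm:poly}
There is a deterministic polynomial time algorithm which, given an $(m,k,\Lambda,\gamma^*)$-instance and $\eps$, returns a solution with $O(m\Lambda/\eps^{3/2})$ atoms, sparsity $O(k^2\Lambda^2/\eps^4)$ and error at most $\gamma^*+\eps$.
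\end{theorem}

The table compares the guarantees, all of which have error $\gamma^*+\eps$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & atoms & sparsity\\ \hline
SVD & $m$ & $\min(m,d)$\\
Bhaskara and Tai \cite{BT} & $O(mk^2\Lambda^3/\eps^5)$ & $O(k^2\Lambda^2/\eps^4)$\\
Theorem~\ref{thm:poly} & $O(m\Lambda/\eps^{3/2})$ & $O(k^2\Lambda^2/\eps^4)$\\
Theorem~\ref{thm:main} & $m$ & $2^{O(\sqrt{k\Lambda}/\eps)}$\\
Theorem~\ref{thm:main}, if $\norm{\Gamma}=O(1)$ & $m$ & $(2k)^{O(\sqrt\Lambda/\eps)}$\\ \hline
\end{tabular}
\end{center}

We do not know whether $m$ atoms and sparsity $\poly(k\Lambda/\eps)$ can be achieved together in polynomial time.

\subsection{Related work}

The closest earlier work is \cite{BT}, from which we take the problem and the norm bound $\Lambda$. Their algorithm adds atoms greedily, and ours chooses them from one global relaxation. Dexter, Drineas, Woodruff and Yasuda \cite{DDWY} keep both $m$ and $k$ exact and obtain relative error, but their running time is polynomial only when $m$, $k$ and $1/\eps$ are constants. Hazan and Ma \cite{HM} also study dictionaries without a generative model, through convex relaxations whose output is a more general encoding.

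Our relaxation is a weighted form of the Fantope relaxation for sparse PCA due to Vu, Cho, Lei and Rohe \cite{VCLR}. Additive-error rounding for one sparse component appears in \cite{FKKD}. The sparse auto-encoders of \cite{MB} have many components, with a sparsity that grows linearly in their number.

The rounding is inspired by determinantal sampling. If a set $S$ of rows of $F$ is drawn with probability proportional to $\det(F_SF_S^\top)$, then the expected projection onto their span is $F^\top F(I+F^\top F)^{-1}$; see \cite{MDK,DKM}. Derezi\'nski, Khanna and Mahoney \cite{DKM} obtain a sample of fixed size by aiming slightly below it and using concentration, and we do the same. We give the selected rows finite weights, which controls the norms of the atoms and hence the sparsity. We choose the rows deterministically, in the spirit of \cite{DR} and of the resolvent potentials in \cite{BSS}.

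Two other tools are classical: Maurey's sampling argument \cite{Pis}, and the square-root saving in degree offered by Chebyshev polynomials (see \cite{SV}). We prove the versions that we use.

\section{Preliminaries and overview}

\subsection{Notation}

We scale $X$ so that $\norm{X}_F=1$ and delete its zero columns. By (b), the corresponding columns of $Y^*$ are zero, so $\Gamma$ does not change. Now $w_i=\norm{x_i}>0$ and $G=X^\top X$. An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix, and $\preceq$ is the positive semidefinite order.

For an $n\times n$ matrix $M$, let
\[
\norm{M}_w=\max_i\frac1{w_i}\sum_j|M_{ij}|\,w_j .
\]
This is the operator norm induced by the vector norm $\max_i|v_i|/w_i$. It is therefore submultiplicative, $\norm{I}_w=1$, and it bounds the absolute value of every eigenvalue. Since $\sum_iw_i^2=1$,
\begin{equation}\label{eq:cost}
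\cost(M)\le\norm{M}_w^2 .
\end{equation}

We also use the ridge regression identity
\begin{equation}\label{eq:ridge}
\err(F)=\min_B\ \big(\norm{X-BF}_F^2+\norm{B}_F^2\big).
\end{equation}
To check it, put $H=(I+F^\top F)^{-1}$ and $B=XHF^\top$. Then $X-BF=XH$, the gradient of the convex objective vanishes, and its value is $\tr(XH(I+F^\top F)HX^\top)=\tr(GH)$.

Running times count arithmetic operations on real numbers. We treat square roots, eigendecompositions and roots of univariate polynomials as exact. Convex programs are solved only approximately, by the ellipsoid method \cite{GLS}. ``Polynomial time'' means polynomial in $n$, $d$ and $\log(1/w_{\min})$, where $w_{\min}=\min_iw_i$.

\subsection{Paper outline}

Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, assuming the rounding theorem. Section~\ref{sec:round} proves the rounding theorem. Section~\ref{sec:poly} applies it to a second convex program and obtains Theorem~\ref{thm:poly}. The appendices contain two lemmas on univariate polynomials and the proof of Corollary~\ref{cor:signs}.

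\section{Algorithm and analysis}\label{sec:alg}

\paragraph{Algorithm outline.}
We search for the row space of the coefficient matrix, and recover the atoms from it by regression. A subspace of $\R^n$ of dimension at most $m$ is represented by its projection. We relax the projection to a matrix $Q$, and express sparsity through the norm $\norm{\cdot}_w$:
\begin{equation}\label{eq:sdp}
\text{minimize }\ \tr\big(G(I-Q)\big)\quad\text{subject to}\quad
0\preceq Q\preceq I,\quad\tr Q\le m,\quad\norm{Q}_w\le R .
\end{equation}
We then turn $Q$ into a fractional solution $F$ and round it.

\paragraph{Analysis.}
There are two difficulties. The first is that the projection onto the row space of $Y^*$ can be dense, because $Y^*$ can be badly conditioned. So it is not clear that \eqref{eq:sdp} is a relaxation at all. The bound $\Lambda$ implies that very small singular directions of $Y^*$ explain little of $X$. This lets us replace the projection by a low-degree polynomial in a sparse matrix of rank at most $m$.

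The second difficulty is that an optimal $Q$ may be far from every projection. Its top $m$ eigenvectors have the right error, but need not give sparse coefficients. Instead we observe that if $F^\top F=Q(I-Q)^{-1}$, then $\size(F)$ and $\err(F)$ are exactly $\tr Q$ and $\tr(G(I-Q))$. We approximate the function $q/(1-q)$ from below by a sum of two squares of low-degree polynomials. This keeps $\cost(F)$ bounded and does not increase the size.

\begin{algorithm}[ht]
\caption{$\textsc{ExactSizeDict}(X,m,k,\Lambda,\nu,r,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\eta=\eps/7$. Let $t$ and $u$ be the least positive even integers with $t^2\ge20\nu\Lambda/\eta$ and $u^2\ge10/\eta$.
\STATE Set $R=(6k/\nu)^{t+r}$ and $s=\lceil(36R)^{2u}/\eta^3\rceil$.
\STATE If $n\le m$, return the normalized signals as atoms. If $m\le s$, return the rank-$m$ truncated SVD.
\STATE Find a feasible $Q$ for \eqref{eq:sdp} whose value is within $\eta$ of the optimum. Put $\widehat Q=(1-2\eta)Q$.
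\STATE Let $p_1,p_2$ be as in Lemma~\ref{lem:odds}. Stack $p_1(\widehat Q)$ on top of $p_2(\widehat Q)$ to form $F\in\R^{2n\times n}$.
\STATE Return the output of Theorem~\ref{thm:round} for $F$, with $\delta=\eta$, $\Delta=\eta m$ and sparsity $s$.
\end{algorithmic}
\end{algorithm}

\subsection{Feasibility lemma}

We first summarize the promised factorization in a single matrix.

\begin{lemma}\label{lem:K}
There is an $n\times n$ matrix $K\succeq0$ of rank at most $m$ such that
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $\norm{K}_w\le2k\Lambda$;
\item[(ii)] $\tr K\le2m\Lambda$, and at most $r$ eigenvalues of $K$ exceed $2\nu\Lambda$;
\item[(iii)] $\tr\big(G(I+K/\eta)^{-1}\big)\le\gamma^*+\eta$ for every $\eta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sums over $a$ range over the non-zero rows of $Y^*$. Define
\[
\mu_a=\sum_i|Y^*_{ai}|\,w_i,\qquad
\pi_a=\frac12\Big(\frac{\mu_a}{\sqrt{k\Lambda}}+\frac{\norm{y_a}^2}{\Lambda}\Big),\qquad
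K=\sum_a\frac{y_ay_a^\top}{\pi_a}.
\]
By (b) we have $\norm{Y_i^*}_1\le\sqrt{k\Lambda}\,w_i$. Hence $\sum_a\mu_a\le\sqrt{k\Lambda}$. Also $\sum_a\norm{y_a}^2\le\Lambda$, and so $\sum_a\pi_a\le1$.

For (i), we use $\mu_a/\pi_a\le2\sqrt{k\Lambda}$:
\[
\sum_j|K_{ij}|\,w_j\le\sum_a|Y^*_{ai}|\,\frac{\mu_a}{\pi_a}\le2\sqrt{k\Lambda}\,\norm{Y_i^*}_1\le2k\Lambda\,w_i .
\]
For (ii), note that $K\preceq2\Lambda\sum_ay_ay_a^\top/\norm{y_a}^2$. The right side has trace at most $2m\Lambda$, and its non-zero eigenvalues are those of $2\Lambda\Gamma$. The claim follows from the monotonicity of eigenvalues.

For (iii), let $F$ have rows $y_a^\top/\sqrt{\eta\pi_a}$, and let $B$ have columns $\sqrt{\eta\pi_a}\,A_a^*$. Then $F^\top F=K/\eta$, $BF=A^*Y^*$ and $\norm{B}_F^2\le\eta$. Now apply \eqref{eq:ridge}.
\end{proof}

Let $T_t$ be the Chebyshev polynomial with $T_t(\cos\theta)=\cos t\theta$. For even $t\ge2$, define the Fej\'er polynomial
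\[
g_t(\lambda)=\frac{1-T_t(1-2\lambda)}{2t^2\lambda},
\]
which has degree $t-1$. Its properties are proved in Appendix~\ref{app:fejer}.

\begin{lemma}\label{lem:fejer}
For every even $t\ge2$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $g_t(0)=1$, and $0\le g_t(\lambda)\le(1+t^2\lambda/10)^{-1}$ for $\lambda\in[0,1]$;
\item[(ii)] $g_t(\lambda)\ge1$ for $\lambda\le0$, and $g_t(\lambda)\le0$ for $\lambda\ge1$;
\item[(iii)] if $g_t(\lambda)=\sum_jg_{t,j}\lambda^j$ and $z\ge1$, then $\sum_j|g_{t,j}|z^j\le(6z)^t/8$.
\end{enumerate}
\end{lemma}

We can now show that the semidefinite program has a good solution.

\begin{lemma}\label{lem:feasible}
With the parameters of Algorithm~\ref{alg:main}, the optimum of \eqref{eq:sdp} is at most $\gamma^*+\eta$.
\end{lemma}

\begin{proof}
Put $b=2\nu\Lambda$. Let $\lambda_1,\dots,\lambda_{r'}$, with $r'\le r$, be the eigenvalues of $K$ that exceed $b$. Define
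\[
h(\lambda)=g_t(\lambda/b)\prod_{j=1}^{r'}(1-\lambda/\lambda_j),\qquad Q^*=I-h(K).
\]
The polynomial $h$ vanishes at each $\lambda_j$. On $[0,b]$, every factor $1-\lambda/\lambda_j$ lies in $[0,1]$. Since $t^2/(10b)\ge1/\eta$, Lemma~\ref{lem:fejer}(i) gives $0\le h(\lambda)\le(1+\lambda/\eta)^{-1}$ on the whole spectrum of $K$. That is,
\[
0\preceq I-Q^*\preceq(I+K/\eta)^{-1}.
\]
So $0\preceq Q^*\preceq I$, and Lemma~\ref{lem:K}(iii) bounds the objective by $\gamma^*+\eta$. As $h(0)=1$, the matrix $Q^*$ vanishes on the kernel of $K$. Its rank, and therefore its trace, is at most $m$.

Finally, let $z=k/\nu\ge1$. By Lemma~\ref{lem:K}(i), the matrices $K/b$ and $K/\lambda_j$ have $w$-norm at most $z$. Submultiplicativity and Lemma~\ref{lem:fejer}(iii) give
\[
\norm{Q^*}_w\le1+\tfrac18(6z)^t(1+z)^r\le1+R/8\le R. \qedhere
\]
\end{proof}

\subsection{From the relaxation to a fractional solution}

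The next lemma supplies the approximation to $q/(1-q)$. Its upper bound has no additive term. This is important, because we sum that bound over $n$ eigenvalues, and $n$ may be much larger than $m$. The proof is in Appendix~\ref{app:odds}.

\begin{lemma}\label{lem:odds}
Let $\eta\in(0,1)$, and let $u$ be a positive even integer with $u^2\ge10/\eta$. We can compute real polynomials $p_1,p_2$ of degree less than $u$ such that, with $P=p_1^2+p_2^2$,
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $q-\eta\le\dfrac{P(q)}{1+P(q)}\le q$ for all $q\in[0,1]$;
\item[(ii)] if $\norm{M}_w\le R$ and $R\ge1$, then $\norm{p_l(M)}_w\le(36R)^u/2$ for $l=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:main}. Since $\nu\Lambda\ge1$, we have $t=O(\sqrt{\nu\Lambda/\eps})$ and $u=O(1/\sqrt\eps)$. Hence
\[
\log s=O\big(u(t+r)\log(6k/\nu)\big)
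=O\big((\sqrt{\nu\Lambda}/\eps+r/\sqrt\eps)\log(2k/\nu)\big),
\]
as claimed.

Consider step 3. If $n\le m$, the output is exact and has sparsity $1$. If $m\le s$, the truncated SVD has error at most $\gamma^*$, because $A^*Y^*$ has rank at most $m$. Its atoms are orthonormal, so $\norm{Y_i'}_1\le\sqrt m\,w_i\le\sqrt s\,w_i$. From now on assume $\eta^{-3}\le s<m<n$. In particular, $R$, $u$ and $1/\eta$ are all less than $n$.

The feasible set of \eqref{eq:sdp} has an efficient separation oracle. In the Frobenius norm on symmetric matrices, it lies in the ball of radius $\sqrt n$ about $0$, and it contains the ball of radius $w_{\min}/(4n)$ about $I/(2n)$. So the ellipsoid method carries out step 4 in polynomial time, and so does the rest of the algorithm. By Lemma~\ref{lem:feasible},
\[
\tr(G(I-Q))\le\gamma^*+2\eta .
\]

The matrix $\widehat Q$ has its spectrum in $[0,1]$, and $F^\top F=P(\widehat Q)$. Lemma~\ref{lem:odds}(i) therefore gives
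\[
\size(F)\le\tr\widehat Q\le(1-2\eta)m,\qquad
(I+F^\top F)^{-1}\preceq I-\widehat Q+\eta I\preceq I-Q+3\eta I .
\]
As $\tr G=1$, the second bound yields $\err(F)\le\gamma^*+5\eta$. By \eqref{eq:cost} and Lemma~\ref{lem:odds}(ii),
\[
\cost(F)\le\norm{p_1(\widehat Q)}_w^2+\norm{p_2(\widehat Q)}_w^2\le(36R)^{2u}\le\eta^3s .
\]

Now apply Theorem~\ref{thm:round}. The number of atoms is at most
\[
\frac{(1-2\eta)m+\eta m}{1-\eta}=m .
\]
Using $m>\eta^{-3}$, the error is at most
\[
\gamma^*+5\eta+\frac{\eta^2}{4}+\frac1{\eta^2m}\le\gamma^*+7\eta=\gamma^*+\eps .
\]
The bounds on the sparsity and on $\norm{Y'_i}_1$ come directly from Theorem~\ref{thm:round}.
\end{proof}

\begin{remark}
The promised coefficients need not be sparse. Suppose (b) is replaced by $\norm{Y_i^*}_1^2\le L\norm{x_i}^2$, with $L\ge1$. The construction in Lemma~\ref{lem:K}, with $k=1$ and $\Lambda=L$, still gives (i) and (iii), and (i) implies $\norm{K}\le2L$. The proof then goes through with $k=\nu=1$, $r=0$ and $\Lambda=L$. It gives $m$ atoms and sparsity $2^{O(\sqrt L/\eps)}$.
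\end{remark}

\section{Rounding a fractional solution}\label{sec:round}

We round in two stages. The first discards most rows of $F$ and rescales the others. The second computes one atom for each surviving row and makes the coefficients sparse. Throughout, $f_a\in\R^n$ is the $a$th row of $F$, and $\sigma_a=\sum_i|F_{ai}|w_i$. Thus $\cost(F)=\sum_a\sigma_a^2$.

\begin{lemma}\label{lem:select}
In the setting of Theorem~\ref{thm:round}, put $D=\size(F)$ and
\[
\Phi=\err(F)+\frac{\cost(F)}{4\delta s}+\frac{D}{\Delta^2}.
\]
If $\Phi<1$, we can efficiently find weights $c_a\ge0$, at most $(D+\Delta)/(1-\delta)$ of them non-zero, such that the matrix $\widetilde F$ with rows $\sqrt{c_a}\,f_a^\top$ satisfies
\[
\err(\widetilde F)+\frac{\cost(\widetilde F)}{4s}\le\Phi .
\]
\end{lemma}

\begin{lemma}\label{lem:sparsify}
Given a fractional solution $F$ and an integer $s\ge1$, we can efficiently find a solution with at most one atom for each non-zero row of $F$, sparsity at most $s$, and error at most $\err(F)+\cost(F)/(4s)$. It satisfies $\norm{Y_i'}_1\le\sqrt s\,w_i$ for all $i$.
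\end{lemma}

The theorem follows at once from the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
If $\Phi\ge1$, return the empty dictionary, whose error is $1$. Otherwise apply Lemma~\ref{lem:select} to $F$, and then Lemma~\ref{lem:sparsify} to $\widetilde F$.
\end{proof}

\subsection{Selecting the rows}

The idea is that changing the weight of one row moves the resolvent $(I+F^\top F)^{-1}$ along a line. We can therefore push the leverage score of that row either to $0$ or close to $1$, while keeping the resolvent fixed in expectation.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Zero rows affect none of the quantities, so assume that all $N$ rows are non-zero. We fix $c_1,c_2,\dots,c_N$ in this order. After $j$ steps, let
\[
H_j=\Big(I+\sum_{a\le j}c_af_af_a^\top+\sum_{a>j}f_af_a^\top\Big)^{-1},\qquad
U_j=\sum_{a>j}f_a^\top H_jf_a .
\]
Let $\lambda_j=c_jf_j^\top H_jf_j$ be the leverage score of row $j$ just after its weight is fixed, and let
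\[
Z_j=\lambda_1+\dots+\lambda_j+U_j .
\]
Then $Z_0=U_0=D$. Our potential is
\[
\Phi_j=\tr(GH_j)+\frac1{4s}\Big(\sum_{a\le j}c_a\sigma_a^2+\frac1\delta\sum_{a>j}\sigma_a^2\Big)
+\frac{(Z_j-D)^2+U_j}{\Delta^2},
\]
so that $\Phi_0=\Phi$. We describe a random choice of $c_j$ between two values, for which $\E\,\Phi_j\le\Phi_{j-1}$.

\emph{The two values.} Write $H=H_{j-1}$, $f=f_j$ and $\ell=f^\top Hf$. Since $H^{-1}\succeq I+ff^\top$, we have $0<\ell<1$. For any $c_j\ge0$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
\lambda_j=\frac{c_j\ell}{1+(c_j-1)\ell},\qquad
H_j=H-\frac{\lambda_j-\ell}{\ell(1-\ell)}\,Hff^\top H .
\end{equation}
Let $\theta=\max(\ell,1-\delta)$. With probability $\ell/\theta$ take
\[
c_j=\frac{\theta(1-\ell)}{\ell(1-\theta)},
\]
which makes $\lambda_j=\theta$. Otherwise take $c_j=0$, which makes $\lambda_j=0$.

\emph{The first two terms.} We have $\E\,\lambda_j=\ell$, so \eqref{eq:sm} gives $\E\,H_j=H$. The first term of the potential is thus unchanged in expectation. Next, $\E\,c_j=(1-\ell)/(1-\theta)$. This equals $1$ if $\theta=\ell$ and $(1-\ell)/\delta$ otherwise, so it is at most $1/\delta$. Hence the second term does not increase in expectation.

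\emph{The third term.} From $\E\,H_j=H$ we get $\E\,U_j=U_{j-1}-\ell$. By \eqref{eq:sm},
\[
Z_j-Z_{j-1}=(\lambda_j-\ell)(1-\rho),\qquad\text{where }\ 
\rho=\frac{\sum_{a>j}(f_a^\top Hf)^2}{\ell(1-\ell)} .
\]
Evaluate the inequality $\sum_{a\ge j}f_af_a^\top\preceq H^{-1}$ at the vector $Hf$. This gives
\[
\ell^2+\sum_{a>j}(f_a^\top Hf)^2\le\ell,
\]
and so $0\le\rho\le1$. The increment $Z_j-Z_{j-1}$ therefore has mean zero, and its variance is at most $\E\,\lambda_j^2=\ell\theta\le\ell$. It follows that
\[
\E\big[(Z_j-D)^2+U_j\big]\le(Z_{j-1}-D)^2+\ell+U_{j-1}-\ell=(Z_{j-1}-D)^2+U_{j-1}.
\]

We have shown that $\E\,\Phi_j\le\Phi_{j-1}$. The algorithm evaluates $\Phi_j$ at both values of $c_j$ and keeps the better one. At the end $U_N=0$, and
\[
\err(\widetilde F)+\frac{\cost(\widetilde F)}{4s}+\frac{(Z_N-D)^2}{\Delta^2}=\Phi_N\le\Phi<1 .
\]
This proves the stated inequality, and it also shows that $Z_N\le D+\Delta$. Each non-zero weight contributes at least $1-\delta$ to $Z_N=\sum_j\lambda_j$, which bounds the number of such weights.
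\end{proof}

\subsection{Making the coefficients sparse}

\begin{proof}[Proof of Lemma~\ref{lem:sparsify}]
Let $B$ be the minimizer in \eqref{eq:ridge}, with columns $b_a$. Note that $b_a=0$ whenever $f_a=0$. The atoms are the vectors $b_a/\norm{b_a}$ with $b_a\ne0$. For each signal, put
\[
v_i=\sum_aF_{ai}b_a,\qquad e_i=\norm{x_i-v_i}^2,\qquad L_i=\sum_a|F_{ai}|\,\norm{b_a}.
\]
We claim that $x_i$ has an $s$-sparse coefficient vector, of $\ell_1$ norm at most $\sqrt s\,w_i$, with squared error at most
\begin{equation}\label{eq:column}
e_i+w_iL_i/\sqrt s .
\end{equation}
If $L_i=0$ or $L_i>\sqrt s\,w_i$, the zero vector works. Its squared error is $w_i^2$, which equals $e_i$ in the first case and is less than $w_iL_i/\sqrt s$ in the second.

Otherwise we use Maurey's argument. Let $\xi$ be the random vector that equals $L_i\operatorname{sign}(F_{ai})\,b_a/\norm{b_a}$ with probability $|F_{ai}|\norm{b_a}/L_i$. Then $\E\,\xi=v_i$ and $\E\norm{\xi-v_i}^2\le L_i^2$. Start from $z_0=x_i-v_i$. For $j=1,\dots,s$, set
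\[
z_j=z_{j-1}-(\xi_j-v_i)/s,
\]
where $\xi_j$ is the value of $\xi$ that minimizes $\norm{z_j}$. Comparing with a random choice gives $\norm{z_j}^2\le\norm{z_{j-1}}^2+L_i^2/s^2$. Hence $z_s=x_i-\frac1s\sum_j\xi_j$ satisfies
\[
\norm{z_s}^2\le e_i+L_i^2/s\le e_i+w_iL_i/\sqrt s .
\]
The vector $\frac1s\sum_j\xi_j$ uses at most $s$ atoms, and its coefficients have $\ell_1$ norm at most $L_i\le\sqrt s\,w_i$. This proves the claim.

Summing \eqref{eq:column} over $i$, and using $\sum_iw_iL_i=\sum_a\norm{b_a}\sigma_a$, we bound the error by
\[
\norm{X-BF}_F^2+\sum_a\frac{\norm{b_a}\sigma_a}{\sqrt s}
\le\norm{X-BF}_F^2+\norm{B}_F^2+\sum_a\frac{\sigma_a^2}{4s}
=\err(F)+\frac{\cost(F)}{4s}. \qedhere
\]
\end{proof}

\section{Dictionary learning with polynomial sparsity}\label{sec:poly}

The exponential in Theorem~\ref{thm:main} comes from the degrees of the polynomials that we apply to $K$ and $Q$. If some extra atoms are allowed, we can search for $K/\eta$ itself and use a polynomial of degree one.

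\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $\eta=\eps/5$ and $s=\lceil2k^2\Lambda^2/\eta^4\rceil$. As in step 3 of Algorithm~\ref{alg:main}, we may assume that $s<m<n$. Consider the convex program
\[
\text{minimize }\ \tr\big(G(I+M)^{-1}\big)\quad\text{subject to}\quad
M\succeq0,\quad\tr M\le2m\Lambda/\eta,\quad\norm{M}_w\le2k\Lambda/\eta .
\]
By Lemma~\ref{lem:K}, the matrix $K/\eta$ is feasible and has value at most $\gamma^*+\eta$. The feasible set has diameter $\poly(n)$ and contains the same small ball as that of \eqref{eq:sdp}, and the objective is $1$-Lipschitz on it. So we can find a feasible $M$ of value at most $\gamma^*+2\eta$ in polynomial time.

Take $F=M/\sqrt\eta$. For every $\lambda\ge0$,
\[
\frac1{1+\lambda^2/\eta}\le\frac1{1+\lambda}+\eta .
\]
Indeed, if $\lambda\ge\eta$ then $\lambda^2/\eta\ge\lambda$, and otherwise the right side is at least $1$. Therefore $\err(F)\le\gamma^*+3\eta$. The inequality $x^2/(1+x^2)\le x/2$ for $x\ge0$, together with \eqref{eq:cost}, gives
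\[
\size(F)\le\tfrac12\tr F\le m\Lambda/\eta^{3/2},\qquad\cost(F)\le4k^2\Lambda^2/\eta^3 .
\]
Apply Theorem~\ref{thm:round} with $\delta=1/2$ and $\Delta=m\Lambda/\eta^{3/2}$. The solution has at most $4\Delta$ atoms and sparsity at most $s$. Its error is at most $\gamma^*+3\eta+\eta+1/\Delta\le\gamma^*+\eps$.
\end{proof}

\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{AGM} S. Arora, R. Ge and A. Moitra. New algorithms for learning incoherent and overcomplete dictionaries. In \emph{COLT}, 2014.
\bibitem{AV} P. Awasthi and A. Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. In \emph{FOCS}, 2018.
\bibitem{BKS} B. Barak, J. Kelner and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. In \emph{STOC}, 2015.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41(6), 2012.
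\bibitem{BT} A. Bhaskara and W. M. Tai. Approximate guarantees for dictionary learning. In \emph{COLT}, PMLR 99:299--317, 2019. arXiv:1905.12091.
\bibitem{DKM} M. Derezi\'nski, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. In \emph{NeurIPS}, 2020. arXiv:2002.09073.
\bibitem{DR} A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In \emph{FOCS}, 2010.
\bibitem{DDWY} G. Dexter, P. Drineas, D. Woodruff and T. Yasuda. Sketching algorithms for sparse dictionary learning: PTAS and turnstile streaming. In \emph{NeurIPS}, 2023. arXiv:2310.19068.
\bibitem{FKKD} K. Fountoulakis, A. Kundu, E.-M. Kontopoulou and P. Drineas. A randomized rounding algorithm for sparse PCA. arXiv:1508.03337, 2015.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
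\bibitem{HM} E. Hazan and T. Ma. A non-generative framework and convex relaxations for unsupervised learning. In \emph{NeurIPS}, 2016.
\bibitem{MB} M. Magdon-Ismail and C. Boutsidis. Optimal sparse linear auto-encoders and sparse PCA. arXiv:1502.06626, 2015.
\bibitem{MDK} M. Mutn\'y, M. Derezi\'nski and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In \emph{AISTATS}, 2020.
\bibitem{OF} B. Olshausen and D. Field. Sparse coding with an overcomplete basis set: a strategy employed by V1? \emph{Vision Research}, 37(23), 1997.
\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--81.
\bibitem{SV} S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. \emph{Foundations and Trends in Theoretical Computer Science}, 9(2), 2014.
\bibitem{SWW} D. Spielman, H. Wang and J. Wright. Exact recovery of sparsely-used dictionaries. In \emph{COLT}, 2012.
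\bibitem{Til} A. Tillmann. On the computational intractability of exact and approximate dictionary learning. \emph{IEEE Signal Processing Letters}, 22(1), 2015.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4), 2012.
\bibitem{VCLR} V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. In \emph{NeurIPS}, 2013.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:fejer}}\label{app:fejer}

\begin{proof}
Substituting $\lambda=\sin^2\theta$ gives
\[
g_t(\sin^2\theta)=\frac{\sin^2t\theta}{t^2\sin^2\theta}.
\]
So $g_t(0)=1$, and $0\le g_t(\lambda)\le1/(t^2\lambda)$ on $(0,1]$. The numbers $\sin^2(j\pi/t)$ with $1\le j\le t/2$ are roots. Those with $j<t/2$ are at least double, because they are interior zeros of a function that is non-negative on $[0,1]$. This accounts for all $t-1$ roots, and hence
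\begin{equation}\label{eq:product}
g_t(\lambda)=\prod_{j=1}^{t-1}\Big(1-\frac{\lambda}{\sin^2(j\pi/t)}\Big).
\end{equation}

For (i), let $\lambda_0=\sin^2(\pi/t)$ be the smallest root. It satisfies $4/t^2\le\lambda_0\le10/t^2$. If $0\le\lambda\le\lambda_0$, every factor in \eqref{eq:product} lies in $[0,1]$, so
\[
g_t(\lambda)\le1-\lambda/\lambda_0\le(1+\lambda/\lambda_0)^{-1}\le(1+t^2\lambda/10)^{-1}.
\]
If $\lambda_0\le\lambda\le1$, then $t^2\lambda\ge4$. Hence $t^2\lambda\ge1+t^2\lambda/10$, and the bound follows from $g_t(\lambda)\le1/(t^2\lambda)$.

For (ii), all factors in \eqref{eq:product} are at least $1$ when $\lambda\le0$. When $\lambda\ge1$ they are all non-positive, and their number is odd.

For (iii), the coefficients of $g_t$ alternate in sign, by \eqref{eq:product}. Using $T_t(x)\le(2x)^t$ for $x\ge1$, we get
\[
\sum_j|g_{t,j}|z^j=g_t(-z)=\frac{T_t(1+2z)-1}{2t^2z}\le\frac{(6z)^t}{8}. \qedhere
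\]
\end{proof}

\section{Proof of Lemma~\ref{lem:odds}}\label{app:odds}

\begin{proof}
Define the polynomials
\[
\psi(\lambda)=\frac{1-g_u(\lambda)}{\lambda},\qquad P(q)=q^2\,\psi(q)\,\psi(1-q).
\]
By Lemma~\ref{lem:fejer}(i) and (ii), $\psi$ is non-negative on all of $\R$. So $P$ is a non-negative polynomial of degree $2u-2$. Its real roots have even multiplicity and its other roots come in conjugate pairs. Taking one root from each pair, we write $P=|p_1+\mathrm{i}p_2|^2=p_1^2+p_2^2$ on $\R$, with $p_1,p_2$ real and of degree less than $u$.

For (i), Lemma~\ref{lem:fejer}(i) and $u^2/10\ge1/\eta$ give
\[
\frac1{\lambda+\eta}\le\psi(\lambda)\le\frac1\lambda\qquad(0<\lambda\le1).
\]
Let $0<q<1$. The upper bound on $\psi$ gives $P(q)\le q/(1-q)$, which is equivalent to $P(q)/(1+P(q))\le q$. If $q\ge\eta$, the lower bound on $\psi$ gives
\[
P(q)\ge\frac{q^2}{(q+\eta)(1-q+\eta)}\ge\frac{q-\eta}{1-(q-\eta)},
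\]
and so $P(q)/(1+P(q))\ge q-\eta$. If $q<\eta$, this inequality is trivial. The endpoints $q=0$ and $q=1$ follow by continuity.

For (ii), Lemma~\ref{lem:fejer}(iii) with $z=1$ shows that $|\psi|\le6^u$ on $[0,1]$. Hence $|p_l|\le\sqrt P\le6^u$ there. Expand
\[
p_l(q)=\sum_{j<u}\alpha_j\,T_j(1-2q).
\]
The $\alpha_j$ are the cosine coefficients of a function bounded by $6^u$, so $|\alpha_j|\le2\cdot6^u$. The polynomial $T_j(1-2q)$ has only positive roots, so its coefficients alternate in sign. By submultiplicativity,
\[
\norm{T_j(I-2M)}_w\le T_j(1+2R)\le(6R)^j .
\]
Summing over $j<u$, we conclude that
\[
\norm{p_l(M)}_w\le2\cdot6^u\cdot\frac{(6R)^u}{6R-1}\le\frac{(36R)^u}{2}. \qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:signs}}

\begin{proof}
We use the matrix Chernoff bound \cite{Tro} in the following form. Let $W_i$ be independent positive semidefinite matrices of order at most $m$, with $\norm{W_i}\le\rho$ and $\sum_i\E\,W_i=I$. Then, for $\tau\ge e$,
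\[
\Pr\Big[\Big\lVert\sum_iW_i\Big\rVert\ge\tau\Big]\le m\,(e/\tau)^{\tau/\rho}.
\]
Let $v_i$ be the vector with entries $Y^*_{ai}/\norm{y_a}$. The row norms do not depend on the signs, so the $v_i$ are independent. We have $\Gamma=\sum_iv_iv_i^\top$, $\E\,\Gamma=I$ and $\norm{v_i}^2\le1/\ln m$. Taking $\tau=8$ and $\rho=1/\ln m$ gives $\Pr[\norm{\Gamma}\ge8]\le m^{-7}$. Outside this event, Theorem~\ref{thm:main} applies with $\nu=\min(8,k)$ and $r=0$.
\end{proof}

\end{document}
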